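# Inapproximability of Zero-Sum Security Games Directly from Exact Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Stackelberg Security Games (SSGs) model the randomized use of scarce defense resources. Sinha, Schlenker, Dmello and Tambe (2017) showed that zero-sum adversarial randomized allocation (ARA) games are hard to approximate. They also showed that the federal air marshal (FAMS) and threat screening (TSG) special cases have no logarithmic approximation unless P = NP. Their FAMS and TSG proofs rely on the inapproximability of independent set, and hence on the PCP theorem. This paper gives: (1) a few-line proof for FAMS that needs only the NP-hardness of exact cover and, like the original, uses a negative payoff for undefended flights; (2) an equally short proof for TSGs and ARA, with nonnegative payoffs; and (3) a self-contained proof that ARA and its best response problem lie in the same approximation classes when weights and payoffs are nonnegative and defending a target never hurts. Results (1) and (2) exclude every polynomial ratio. Result (3) is false without a sign condition, unless P = NP.

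## 1 Introduction

In an SSG a defender commits to a random allocation of resources, and an adversary then picks a target. Two prominent applications are placing air marshals on flights (FAMS) and assigning screening equipment to passengers (TSG). Exact solution is NP-hard in both. Sinha et al. (2017) placed them in the common ARA model, and their main theoretical result, Theorems 1–3 of that paper, is that approximation is hard as well.

However, the proof is heavier than it needs to be, especially for FAMS. It builds one game for each guess of the independence number of a graph and solves all of these games approximately. It then extracts a large independent set from the support of one solution. Finally, it invokes the PCP-based hardness of independent set.

The *first contribution* of this paper is a FAMS proof that needs none of these steps. It uses one game, in which all flights have the same payoffs, and one averaging argument. The value of the game is exactly $M$ if a given set system has an exact cover and exactly $1$ otherwise, for any chosen $M\ge2$. Unless P = NP, this excludes the ratio $2^{L^{1-\varepsilon}}$ on inputs of $L$ bits, and in particular every logarithmic ratio. As in the original proof, an undefended flight has a negative payoff.

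The *second contribution* is the same gap for TSGs, with one target and nonnegative payoffs. This also gives the inapproximability of ARA. In both constructions a strategy of value $1$ is known in advance, so the hardness does not come from a zero optimum or from the difficulty of finding a feasible strategy.

The *third contribution* concerns the remaining clause of the original result, that approximability passes from the defender's best response problem to the game. The original appendix argues the converse implication. I prove both directions for nonnegative games, by known methods, and show that the clause fails for unrestricted payoffs unless P = NP.

Theorems 1–3 are numbered to match the original. The original paper's guarantees for its rounding heuristic are separate results and are not treated here. The Appendix contains complete proofs.

## 2 Related Work

The closest argument is due to Korzhyk, Conitzer and Parr (2010). They prove that exact solution is NP-hard with schedules of size three, by asking whether all targets can be covered at once. The encoding of triples as schedules below is theirs. Magnifying a yes/no distinction through the numbers in an instance is also an old device (Sahni and Gonzalez 1976). What is added here is a fallback strategy in each domain that is exactly optimal when no exact cover exists. It keeps the optimum positive while the gap is magnified.

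Brown et al. (2016) prove NP-hardness of exact solution for TSGs. Xu (2016) proves that exact best response and exact equilibrium computation are equivalent, and observes that screening encodes independent set. For the inapproximability of FAMS and TSGs, the only earlier proofs I know are those of Sinha et al. That work also has a conference version (Sinha et al. 2018); my comparisons are with the arXiv text.

Solving a game with an approximate best response oracle is well understood (Young 1995; Garg and Könemann 2007; Hellerstein, Lidbetter and Pirutinsky 2017). The algorithm in the proof of Theorem 1(b) is the standard multiplicative weights method for covering programs; see Elbassioni, Mehlhorn and Ramezani (2014). I claim no novelty for it.

## 3 Model and Notation

The model is that of Sinha et al. (2017).

**Defender's allocation.** There are $k$ assets and $n$ objects. A *pure strategy* is a $k\times n$ matrix $\mathbf x$ of nonnegative integers that obeys given *assignment constraints*
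$$n_S\le\sum_{(i,j)\in S}x_{i,j}\le N_S .$$
The set $P$ of pure strategies is assumed nonempty, and every entry is assumed to occur in some constraint. The entries of a pure strategy therefore sum to less than $B=1+\sum_S N_S$. A mixed strategy is identified with its mean in $conv(P)$.

**Adversary's action.** The adversary picks a target $t$ from an explicit list. Each target has an index set $T$ and is defended with probability $c_t=\sum_{(i,j)\in T}w_{i,j}x_{i,j}$. The weights satisfy $w_{i,j}\le 1/\max_{\mathbf x\in P}\sum_{(i,j)\in T}x_{i,j}$. The defender receives
$$U(\mathbf x,t)=c_tU_s^t+(1-c_t)U_u^t .$$
The game is zero-sum, so the *value* of $\mathbf x$ is $\min_tU(\mathbf x,t)$. The largest value over $conv(P)$ is denoted $OPT$. Payoffs may have either sign. Call a game *nonnegative* if all $w_{i,j}\ge0$ and $U_s^t\ge U_u^t\ge0$ for all $t$.

### 3.1 FAMS

The assets are marshals, the targets are flights, and the objects are *schedules*, which are sets of flights. A pure strategy gives each marshal at most one schedule and puts at most one marshal on each flight. The schedules in use are thus pairwise disjoint, and $c_f$ is the probability that flight $f$ lies in one of them. The model can forbid particular marshal–schedule pairs, but the constructions below forbid none.

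### 3.2 TSG

The assets are *teams*, which are sets of screening resources. The objects and targets are passenger categories. A pure strategy assigns each of the $N_j$ passengers in each category $j$ to a team, so that no resource handles more passengers than its capacity. Team $i$ has effectiveness $E_i<1$, and $c_j=\sum_iE_ix_{i,j}/N_j$. General TSGs have several adversary types. The construction below has one, so it is also an ordinary ARA game.

## 4 Computation Complexity

An algorithm receives a game written in $L$ bits and returns a list of pure strategies with rational probabilities. The value of such an output can be computed in polynomial time.

**Definition 1.** The *defender best response* (DBR) problem is to maximize $\mathbf d\cdot\mathbf x$ over $P$, given the assignment constraints and a rational vector $\mathbf d\ge0$.

Following Xu (2016), zero weights are allowed. The Appendix shows that requiring $\mathbf d>0$ changes no approximation class.

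**Definition 2.** An *$r$-approximation* is a polynomial-time algorithm that returns a feasible solution of value at least $OPT/r$. Call a problem *strongly inapproximable* if, unless P = NP, it has no $O(2^{L^{1-\varepsilon}})$-approximation for any fixed $0<\varepsilon<1$.

A strongly inapproximable problem has, in particular, no constant, logarithmic or polynomial approximation unless P = NP.

The only outside fact used for Theorems 1–3 is that **Exact Cover by 3-Sets (X3C)** is NP-complete (Garey and Johnson 1979). An instance is a set $F$ of $3q$ elements, $q\ge1$, with a list of triples from $F$. The question is whether $q$ of the triples partition $F$.

**Definition 3.** A class of games has an *exact cover gap* if, from an X3C instance of length $\ell$ and an integer $M\ge2$ written in binary, one can construct in polynomial time a game in the class such that:

- the game has length at most $\mathrm{poly}(\ell)\log M$ and comes with a strategy of value $1$;
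- $OPT=M$ if an exact cover exists, and $OPT=1$ otherwise.

**Lemma 1.** *A class of games with an exact cover gap is strongly inapproximable.*

The first theorem concerns the general model.

**Theorem 1.**

*(a) ARA is strongly inapproximable, even for nonnegative games with one target.*

*(b) Fix a family of systems of assignment constraints. The DBR problem over this family lies in PTAS, APX, log-APX or poly-APX if and only if the problem of solving nonnegative ARA games over it lies in the same class.*

*Proof Sketch.* Part (a) follows from Theorem 2. For (b), a DBR instance is a game with one target. In the other direction, the defender repeatedly responds to weights on the targets and lowers the weights of the targets it has served. ∎

The next two theorems concern the applications.

**Theorem 2.** *Nonnegative TSGs with one passenger category and unit capacities have an exact cover gap. Hence TSGs are strongly inapproximable.*

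**Theorem 3.** *FAMS games in which all flights share the same payoffs $U_s>0>U_u$ have an exact cover gap. Hence FAMS is strongly inapproximable.*

For TSGs, spare resources can always screen everyone poorly. Pooled together they form one good team, but the remaining passengers then need an exact cover. For FAMS, one marshal can always cover all flights but one, chosen at random. To do better, the defender must sometimes cover every flight, and this needs an exact cover.

**The role of signs.** Sinha et al. state the implication from DBR to ARA without a sign condition, but one is needed. A pure FAMS strategy makes at most $k$ assignments, so the heaviest single permitted assignment is a $k$-approximation for DBR. Thus DBR for FAMS is in poly-APX, while by Theorem 3 FAMS is not, unless P = NP.

The same observation and the proof of Theorem 1(b) give an $O(k)$-approximation for nonnegative FAMS games. Negative payoffs are therefore necessary for a ratio as large as that of Theorem 3. They are not necessary for excluding logarithmic ratios, as the following supplement shows. It is the only result here that uses a PCP-based theorem, and nothing else depends on it.

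**Proposition 1.** *Unless P = NP, FAMS with $k$ marshals has no $k^{1-\varepsilon}$-approximation for any fixed $0<\varepsilon<1$, even if $U_s=1$ and $U_u=0$ for every flight.*

## 5 Conclusion

The inapproximability of zero-sum ARA, TSG and FAMS games follows from the NP-hardness of exact cover alone, once the defender is given a suitable fallback strategy. The resulting bound is stronger than the original logarithmic one. For FAMS the signs of the payoffs matter: unless P = NP, no polynomial ratio is achievable in general, while nonnegative games admit ratio $O(k)$ but not $k^{1-\varepsilon}$.

## Appendix

### Proofs

**Proof of Lemma 1.** An $r$-approximation with $r<M$ returns value greater than $1$ exactly when an exact cover exists, so it decides X3C.

To arrange $r<M$, take $M=2^{\ell^c}$. Then $L=O(\ell^{b+c})$ for a constant $b$ independent of $c$. Fix an integer $c$ with $(b+c)(1-\varepsilon)<c$. Any ratio $O(2^{L^{1-\varepsilon}})$ is then below $M$ for all large $\ell$. ∎

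For logarithmic ratios $M=\ell$ already suffices, so the original claims need only numbers of polynomial magnitude.

**Proof of Theorem 1.** Part (a) follows from Theorem 2, whose games are nonnegative ARA games with one target.

*Part (b), from ARA to DBR.* This direction is the argument of Sinha et al. Given $\mathbf d$, create one target containing every index, with $U_s=1$, $U_u=0$ and
$$\mathbf w=\frac{\mathbf d}{B\,(1+\max_{i,j}d_{i,j})}.$$
The value of $\mathbf x$ is a fixed positive multiple of $\mathbf d\cdot\mathbf x$. Hence the best pure strategy in an $r$-approximate mixture is $r$-approximate for DBR.

*Part (b), from DBR to ARA.* Take weights $y_t\ge0$ on the targets. In a nonnegative game, $\sum_ty_tU(\mathbf x,t)=\alpha+\mathbf d\cdot\mathbf x$ with $\alpha\ge0$ and $\mathbf d\ge0$. An optimal mixed strategy makes this sum at least $OPT\sum_ty_t$, and therefore so does some pure strategy. An $r$-approximation for DBR thus finds $\mathbf P\in P$ with
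$$\sum_ty_tU(\mathbf P,t)\ \ge\ \frac{OPT}{r}\sum_ty_t. \tag{1}$$

Let $\tau$ be the number of targets and let $1/\varepsilon\ge2$ be an integer. Put $\delta=(2\tau)^{-1/\varepsilon}$ and $\lambda=\ln(1/\delta)$. Start with all $y_t=1$, and repeat the following round until $\mathbf y=0$.

1. Find $\mathbf P$ satisfying (1), and record it with weight $a=\varepsilon/\max\{U(\mathbf P,t):y_t>0\}$.
2. Multiply each $y_t$ by $1-aU(\mathbf P,t)$.
3. Set to zero each $y_t$ that is below $\delta$.

If the maximum in step 1 is zero, then (1) gives $OPT=0$, and the algorithm returns $\mathbf P$. Otherwise each round multiplies some positive $y_t$ by $1-\varepsilon$. There are thus at most $\tau(1+\lambda/\varepsilon)$ rounds. Each multiplier has polynomial bit length, so all numbers do. Let $A$ be the total recorded weight, and return the recorded strategies with probabilities $a/A$.

Every $y_t$ falls from $1$ to below $\delta$, and $1-z\ge e^{-z/(1-\varepsilon)}$ for $0\le z\le\varepsilon$. Since utilities are nonnegative,
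$$\sum_{\text{rounds}}aU(\mathbf P,t)\ \ge\ (1-\varepsilon)\lambda\qquad\text{for every }t .$$
By (1), step 2 multiplies $\sum_ty_t$ by at most $e^{-a\,OPT/r}$. This sum starts at $\tau$ and is at least $\delta/2$ just before the last step 3. Hence
$$A\cdot OPT/r\ \le\ \lambda+\ln(2\tau)=(1+\varepsilon)\lambda .$$
The output therefore has value at least $\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{OPT}{r}$. All DBR calls have polynomial length, so each of the four classes is preserved. ∎

*Remark on zero weights.* Suppose that the DBR algorithm accepts only positive weights. Scale $\mathbf d\ge0$ to be integral, and let $D$ be its optimum. If $D=0$, any pure strategy is optimal, so assume $D\ge1$. Run the algorithm on $K\mathbf d+\mathbf 1$ with $K\ge rB/\varepsilon$. Its output satisfies
$$\mathbf d\cdot\mathbf P\ \ge\ D/r-B/K\ \ge\ (1-\varepsilon)D/r .$$
In all four classes $r$ is at most polynomial in the input length, so polynomially many bits suffice for $K$.

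**Proof of Theorem 2.** Take one category with $q+1$ passengers. The resources are the elements of $F$ and $q+1$ *spares*, all of capacity $1$. Each listed triple is an *ordinary* team, and so is each single spare. The set of all spares is the *special* team. Put $R=(q+1)M$. Ordinary teams have effectiveness $1/R$, and the special team has effectiveness $1-q/R$. The payoffs are $U_s=R$ and $U_u=0$.

A pure strategy consists of $q+1$ pairwise disjoint teams, and its value is $R$ times their average effectiveness. This equals $M$ if the special team is used and $1$ otherwise. The single spares always give a strategy of value $1$. The special team can be used exactly when there are $q$ disjoint triples to accompany it, that is, when an exact cover exists. With one target, no mixture beats the best pure strategy. This proves the gap, and Lemma 1 applies. ∎

**Proof of Theorem 3.** Take $q$ marshals, and let the flights be the $N=3q$ elements of $F$. The schedules are the listed triples and the $N$ sets $F\setminus\{f\}$. Give every flight the payoffs $U_s=M$ and $U_u=M-N(M-1)$, so that
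$$U(\mathbf x,f)=M-N(M-1)(1-c_f).$$
Sending one marshal on a uniformly random schedule $F\setminus\{f\}$ misses each flight with probability $1/N$. This strategy has value $1$.

If an exact cover exists, it defends every flight, and $OPT=M$.

If none exists, every pure strategy misses a flight. Indeed, disjoint triples cannot cover $F$. A schedule $F\setminus\{f\}$ can only be used alone, because every schedule has at least two flights. So under any mixed strategy the expected number of missed flights, $\sum_f(1-c_f)$, is at least $1$. Some flight then has $1-c_f\ge1/N$, and $OPT=1$. This proves the gap, and Lemma 1 applies. ∎

**Proof of Proposition 1.** Zuckerman (2007) proves that, for every $\eta>0$, it is NP-hard to approximate the chromatic number $\chi$ of a $k$-vertex graph within $k^{1-\eta}$. The reduction uses the classical link between random independent sets and fractional coloring (see Salem, Tate and Eidenbenz 2024), followed by greedy covering (Lovász 1975).

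Given the graph, take $k$ marshals, and let the flights be its vertices and edges. Each vertex $v$ has a schedule consisting of $v$ and its incident edges. The sets of schedules that can be used together are then exactly the independent sets. A uniformly random class of an optimal coloring covers every flight with probability at least $1/\chi$. An $r$-approximate strategy therefore covers every vertex with probability at least $1/(r\chi)$.

By averaging, for every vertex set $W$, some independent set in the output contains at least $|W|/(r\chi)$ vertices of $W$. Repeatedly choose the listed set with the most uncolored vertices, and give those vertices a new color. This colors the graph with at most $r\chi\ln k+1$ colors. For $r=k^{1-\varepsilon}$ and large $k$, that is at most $k^{1-\varepsilon/2}\chi$, so P = NP. ∎
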